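# A SHORT PROOF OF THE BERGER–HAFF MINIMAX THEOREM FOR ARBITRARY QUADRATIC LOSS AND UNKNOWN COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

Short title: The Berger–Haff Theorem

AMS subject classifications: Primary 62C20; Secondary 62H12, 60E15.

Key words and phrases. Minimaxity, shrinkage estimator, unknown covariance matrix, Wishart characteristic roots, correlation inequality.

## Abstract

A normal vector of dimension $p\ge3$ is observed together with an independent Wishart matrix that has the same unknown covariance parameter and $n>p+1$ degrees of freedom. Berger and Haff proved that a shrinkage estimator of the mean, built from two suitably bounded, monotone and smooth functions, is minimax under a given positive definite quadratic loss whenever a certain family of Wishart expectations is nonnegative. We give a short, self-contained proof of their theorem, with the same constants and without the differentiability assumptions. The matrix identity of Stein and Haff is replaced by an integration along a half-line. The stochastic ordering theory of the Wishart roots is replaced by a brief induction that uses only Chebyshev's covariance inequality in one variable.

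## 1. Introduction

Let $X\sim\mathcal N_p(\theta,\Sigma)$ and $W\sim\mathcal W_p(\Sigma,n)$ be independent, with $\theta$ and the positive definite matrix $\Sigma$ both unknown. We suppose throughout that
$$p\ge3\qquad\text{and}\qquad m=n-p-1>0 .$$
For a known positive definite matrix $Q$, the risk of an estimator $\delta$ of $\theta$ is
$$R(\delta,\theta,\Sigma)=E[(\delta-\theta)^tQ(\delta-\theta)]/\operatorname{tr}(Q\Sigma).$$
The estimator $\delta^0=X$ has constant risk 1 and is classically known to be minimax. Any estimator whose risk never exceeds 1 is therefore minimax too.

Improvements on $\delta^0$ for unrestricted $Q$ and $\Sigma$ were found by Berger, Bock, Brown, Casella and Gleser (1977) and by Gleser (1979); a different construction appears in Gleser (1986). Berger and Haff (1981), cited below as BH, studied the estimators
$$\delta^c(X,W)=X-c\,\alpha(Q^{1/2}WQ^{1/2})\,h(X^tW^{-1}X)\,Q^{-1}W^{-1}X,\qquad c\ge0. \tag{1.1}$$
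Their main result, Theorem 2, says that under conditions on $\alpha$ and $h$, inequality (3.1) below implies that $\delta^c$ is minimax. That inequality involves the constant
$$\lambda_{n,p}=E[1/\mathrm{ch}_{\min}(V)],\qquad V\sim\mathcal W_p(I,n), \tag{1.2}$$
where $\mathrm{ch}_{\min}$ is the smallest characteristic root.

Besides normal integration by parts (Stein (1981)), the proof in BH has two substantial ingredients. One is the Wishart identity of Stein and Haff (see Haff (1977)), with the matrix differentiation needed to apply it. The other is a correlation inequality for the Wishart roots. BH obtain it by differentiating conditional tail probabilities, applying a stochastic ordering criterion from Marshall and Olkin (1979) inside an induction, and then conditioning repeatedly. The shortest alternative known to us is to quote that inequality from Dykstra and Hewett (1978), or to verify total positivity and quote the FKG inequality in the form given by Karlin and Rinott (1980). Wang (2026, Section 2) takes the latter course in another problem. This moves the second ingredient into a cited theorem and leaves the first in place.

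The proof given here needs neither the Wishart identity nor any of these ordering theorems. Once $X$ and the characteristic vectors of the standardized Wishart matrix are held fixed, only the $p$ roots remain. Two features of their density then do the work:

- It keeps its form when the last root is fixed. This gives the correlation inequality in a few lines.
- Its interaction factor is unchanged when all the roots are shifted equally. This reduces the required identity to the fundamental theorem of calculus.

The function $\alpha$ is never differentiated with respect to a matrix, and need not be smooth.

The overall plan, two integrations by parts and a correlation inequality, is due to BH. So is the observation that an induction should run over a wider class than the Wishart densities. Proving correlation inequalities by conditioning on one coordinate is a familiar device from the Harris and FKG inequalities. Monotone ratios like the one in the proof of Theorem 1 are used by Liu and Zhang (2026, Section 2.3) to derive stochastic comparisons from positive correlation. Lemma 1 is essentially a special case of the Stein–Haff identity. The statements of Section 2 are thus not new. The contribution is the short and complete route to the minimax theorem.

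All functions are Borel measurable. For vectors, inequalities and the word "nondecreasing" are understood coordinatewise. We write $u_+=\max(u,0)$ and $\mathbf 1=(1,\dots,1)^t$.

## 2. A Correlation Inequality and a Shift Identity

We use one textbook fact about the Wishart distribution (Muirhead (1982), Section 3.2). A matrix $V\sim\mathcal W_p(I,n)$ can be represented as $U\Lambda U^t$, where $U$ is orthogonal and independent of $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, and the roots $\lambda_1>\dots>\lambda_p$ have density
$$f(\lambda)=K\prod_{i=1}^p\lambda_i^{m/2}e^{-\lambda_i/2}\prod_{i<j}(\lambda_i-\lambda_j)_+\qquad\text{on }(0,\infty)^p. \tag{2.1}$$
This is a special case of the form
$$\prod_{i=1}^p g_i(x_i)\prod_{(i,j)\in\mathcal A}(x_i-x_j)_+\qquad\text{on }J^p, \tag{2.2}$$
where $J$ is an interval, $g_i\ge0$, and $\mathcal A$ is any set of pairs $(i,j)$ with $i<j$.

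**Theorem 1.** *Let $x$ have a density of the form (2.2), in any dimension $p\ge1$. If $\phi$ and $\psi$ are bounded and nondecreasing on $J^p$, then $E[\phi\psi]\ge E[\phi]E[\psi]$.*

**Proof.** For a single real variable $x$ with any distribution, this is Chebyshev's inequality: take expectations in $(\phi(x)-\phi(x'))(\psi(x)-\psi(x'))\ge0$, where $x'$ is an independent copy of $x$.

Let $p>1$ and assume the result in dimension $p-1$. Put $y=(x_1,\dots,x_{p-1})$. For each $b$ at which the marginal density of $x_p$ is positive and finite, let $E_b$ denote expectation given $x_p=b$. The conditional density of $y$ again has the form (2.2), since the factors $(y_i-b)_+$ can be absorbed into the $g_i$.

For two such values $a<b$, the density given $b$ is proportional to the density given $a$ multiplied by
$$r(y)=\prod_{i:\,(i,p)\in\mathcal A}\frac{(y_i-b)_+}{(y_i-a)_+}\qquad(0/0=0).$$
Each factor is $0$ for $y_i\le b$ and $1-(b-a)/(y_i-a)$ for $y_i>b$. Hence $r$ is bounded and nondecreasing, and the induction hypothesis gives
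$$E_b[\phi(y,b)]=\frac{E_a[r(y)\phi(y,b)]}{E_a[r(y)]}\ \ge\ E_a[\phi(y,b)]\ \ge\ E_a[\phi(y,a)]. \tag{2.3}$$
So $E[\phi\mid x_p]$ is nondecreasing in $x_p$, and likewise $E[\psi\mid x_p]$. The induction hypothesis, followed by Chebyshev's inequality, now yields
$$E[\phi\psi]\ \ge\ E\big[E[\phi\mid x_p]\,E[\psi\mid x_p]\big]\ \ge\ E[\phi]E[\psi].\qquad\blacksquare$$

In the rest of this section, $\lambda$ has the density (2.1).

**Corollary 1.** *If $\phi\ge0$ is nondecreasing on $(0,\infty)^p$, then $E[\phi(\lambda)/\lambda_p]\le\lambda_{n,p}E[\phi(\lambda)]$.*

**Proof.** Apply Theorem 1 to $\min(\phi,k)$ and $-\min(1/\lambda_p,k)$, and let $k\to\infty$. ∎

A dot will denote the derivative in the direction $\mathbf 1$, so that $\dot\phi(\lambda)=\frac{d}{d\varepsilon}\phi(\lambda+\varepsilon\mathbf 1)\big|_{\varepsilon=0}$. For locally Lipschitz $\phi$ it exists almost everywhere.

**Lemma 1.** *Let $\phi\ge0$ be nondecreasing, locally Lipschitz and bounded by a polynomial on $(0,\infty)^p$. Then*
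$$m\,E\Big[\phi\sum_i\lambda_i^{-1}\Big]+2E[\dot\phi]=p\,E[\phi]. \tag{2.4}$$

**Proof.** A shift does not change the differences $\lambda_i-\lambda_j$. Hence, on the region $\lambda_1>\dots>\lambda_p>0$,
$$2(\phi f)^{\textstyle\cdot}=\Big(m\phi\sum_i\lambda_i^{-1}+2\dot\phi-p\phi\Big)f .$$
This region is the disjoint union of the half-lines $\{\mu+\varepsilon\mathbf 1:\varepsilon>0\}$ with $\mu_1>\dots>\mu_p=0$. On each of them $\phi f$ tends to zero at both ends, because of the factor $\varepsilon^{m/2}e^{-p\varepsilon/2}$ in $f$. So the nonnegative functions $(m\phi\sum_i\lambda_i^{-1}+2\dot\phi)f$ and $p\phi f$ have equal integrals on each half-line. Integrating over $\mu$ gives (2.4). ∎

The case $\phi=1$ shows that $\lambda_{n,p}\le p/m<\infty$.

## 3. Minimaxity of $\delta^c$

The functions in (1.1) are required to satisfy the following conditions.

**Condition h.** The function $h:(0,\infty)\to[0,\infty)$ is such that

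(i) $zh(z)\le1$;

(ii) $h(z)$ is nonincreasing;

(iii) $zh(z)$ is nondecreasing.

**Condition α.** For positive definite $p\times p$ matrices $S$,

(i) $0\le\alpha(S)\le\mathrm{ch}_{\min}(S)/m$;

(ii) $\alpha(S)$ is a nondecreasing function of the ordered characteristic roots of $S$;

(iii) $\alpha(sS)\le s\,\alpha(S)$ for all $s\ge1$.

Every pair $(h,\alpha)$ admitted by BH satisfies these conditions. They assume (i) and (ii) in both cases. In place of h(iii) they require $h$ to be continuous and piecewise differentiable with $-zh'/h\le1$, which says that $(zh)'\ge0$. In place of α(iii) they require $\alpha$ to be differentiable, with the derivative of $\log\alpha$ at $S$ in each positive definite direction $\Sigma$ at most $\mathrm{ch}_{\max}(\Sigma S^{-1})$, the largest root of $\Sigma S^{-1}$. (They write this derivative as $\operatorname{tr}\{[D\log\alpha(S)]\Sigma\}$.) Taking the direction equal to the base point gives $s\frac{d}{ds}\alpha(sS)\le\alpha(sS)$. Thus $\alpha(sS)/s$ is nonincreasing, and α(iii) holds.

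As in BH, define a scalar $v_1$, a $(p-1)$-vector $\ell$ and a matrix $V_2$ by partitioning $V\sim\mathcal W_p(I,n)$ as
$$V=\begin{pmatrix}v_1^{-1}+|\ell|^2&\ell^tV_2^{1/2}\\ V_2^{1/2}\ell&V_2\end{pmatrix}.$$

**Theorem 2 (Berger and Haff).** *Let $p\ge3$, $n>p+1$ and $c\ge0$, and let Conditions h and α hold. Suppose that*
$$E\Big[\alpha(AVA)\,h(\rho v_1)\big\{2p-4\lambda_{n,p}-c-4(n-p)\,v_1(1+\ell^tV_2^{-1}\ell)\big\}\Big]\ge0 \tag{3.1}$$
*for every $\rho>0$ and every positive definite $A$. Then $R(\delta^c,\theta,\Sigma)\le R(\delta^0,\theta,\Sigma)$ for all $\theta$ and $\Sigma$, so $\delta^c$ is minimax.*

**Proof.** Put $Y=\Sigma^{-1/2}X$, $\eta=\Sigma^{-1/2}\theta$, $V=\Sigma^{-1/2}W\Sigma^{-1/2}$ and $B=Q^{1/2}\Sigma^{1/2}$. Then $Y\sim\mathcal N_p(\eta,I)$ and $V=U\Lambda U^t\sim\mathcal W_p(I,n)$ are independent. Let
$$z=Y^tV^{-1}Y=X^tW^{-1}X,\qquad q=Y^tV^{-2}Y/z,\qquad F=\alpha(BVB^t)\,h(z),$$
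so that $\delta^c=X-cFQ^{-1}W^{-1}X$. Clearly $0\le q\le1/\lambda_p$, and parts (i) of the conditions give
$$F\le \|B\|^2\lambda_1\lambda_p/(m|Y|^2). \tag{3.2}$$
Since $E|Y|^{-2}<\infty$ for $p\ge3$, these bounds make all the expectations below finite.

*Step 1: the normal variable.* Expanding the loss shows that $G=\operatorname{tr}(Q\Sigma)\{R(\delta^0,\theta,\Sigma)-R(\delta^c,\theta,\Sigma)\}$ is given by
$$G=2c\,E[F\,(Y-\eta)^tV^{-1}Y]-c^2E[F^2X^tW^{-1}Q^{-1}W^{-1}X].$$
The last quadratic form is at most $z/\mathrm{ch}_{\min}(Q^{1/2}WQ^{1/2})$. By parts (i) of the conditions, the second expectation is therefore at most $E[F]/m$.

By h(ii) and h(iii), $h$ is locally Lipschitz and $-h(z)\le zh'(z)\le0$ almost everywhere. Fix $V$ and integrate by parts in each $Y_i$, along the coordinate lines that miss the origin. This gives
$$E[F\,(Y-\eta)^tV^{-1}Y]=E\big[\alpha(BVB^t)\{h(z)\operatorname{tr}V^{-1}+2zh'(z)q\}\big]\ge E[F(\operatorname{tr}V^{-1}-2q)].$$
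Hence
$$G\ge\frac cm\,E\big[F\{2m\operatorname{tr}V^{-1}-4mq-c\}\big]. \tag{3.3}$$

*Step 2: the roots.* Fix $Y\ne0$ and $U$, and put $w=U^tY$. Then $F$ is the following function of the roots:
$$\phi(\lambda)=\alpha(BU\Lambda U^tB^t)\,h(z(\lambda)),\qquad z(\lambda)=\sum_i w_i^2/\lambda_i .$$
Increasing any $\lambda_i$ cannot lower a root of $BU\Lambda U^tB^t$ or raise $z$. So both factors of $\phi$ are nondecreasing, by parts (ii) of the conditions. By parts (iii), $\phi(s\lambda)\le s^2\phi(\lambda)$ for $s\ge1$. It follows that $s^{-2}\phi(\lambda)\le\phi(\lambda')\le s^2\phi(\lambda)$ whenever $s^{-1}\lambda\le\lambda'\le s\lambda$, so $\phi$ is locally Lipschitz. It is bounded by a polynomial, by (3.2).

For ordered roots and $\varepsilon\ge0$ we have $\lambda+\varepsilon\mathbf 1\le(1+\varepsilon/\lambda_p)\lambda$. Conditions α(ii), α(iii) and h(iii) therefore give
$$\phi(\lambda+\varepsilon\mathbf 1)\le\Big(1+\frac{\varepsilon}{\lambda_p}\Big)\frac{z(\lambda)}{z(\lambda+\varepsilon\mathbf 1)}\,\phi(\lambda),$$
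with equality at $\varepsilon=0$. Since $\dot z=-\sum_iw_i^2/\lambda_i^2=-zq$, this implies $\dot\phi\le(\lambda_p^{-1}+q)\phi$ almost everywhere. Apply Lemma 1 and then Corollary 1, and average over $Y$ and $U$:
$$m\,E[F\operatorname{tr}V^{-1}]\ \ge\ E[F(p-2\lambda_p^{-1}-2q)]\ \ge\ E[F(p-2\lambda_{n,p}-2q)].$$
As $m+1=n-p$, substitution in (3.3) yields
$$G\ge\frac cm\,E\big[F\{2p-4\lambda_{n,p}-c-4(n-p)q\}\big]. \tag{3.4}$$

*Step 3: rotation.* Fix $Y\neq0$, put $\rho=|Y|^2$, and choose an orthogonal $\Gamma$ with $\Gamma Y=(|Y|,0,\dots,0)^t$. Given $Y$, the matrix $V_*=\Gamma V\Gamma^t$ is $\mathcal W_p(I,n)$. Let $v_1,\ell,V_2$ refer to its partition. Direct multiplication shows that the first column of $V_*^{-1}$ is $v_1(1,-\ell^tV_2^{-1/2})^t$. Hence
$$z=\rho v_1,\qquad q=v_1(1+\ell^tV_2^{-1}\ell).$$
Moreover, $BVB^t$ has the same roots as $AV_*A$, where $A=(\Gamma B^tB\Gamma^t)^{1/2}$. So $F=\alpha(AV_*A)h(\rho v_1)$. Conditionally on $Y$, the expectation in (3.4) is thus exactly the one in (3.1), and $G\ge0$. ∎

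The explicit criterion of BH follows at once.

**Corollary 2.** *Let $p\ge3$ and $n>p+1$, and let Conditions h and α hold. Then $\delta^c$ is minimax whenever $0\le c\le2p-4(n-p+1)\lambda_{n,p}$.*

**Proof.** Corollary 1, applied as in Step 2, gives $E[Fq]\le E[F/\lambda_p]\le\lambda_{n,p}E[F]$. Insert this in (3.4). ∎

## 4. Comments

1. The choices $h(z)=1/z$ and $h(z)=\min(k,1/z)$, $k\ge0$, satisfy Condition h by inspection. The choices $\alpha(S)=\mathrm{ch}_{\min}(S)/m$ and $\alpha(S)=1/(m\operatorname{tr}S^{-1})$ are homogeneous of degree one, so Condition α is equally immediate. The matrix derivatives in Lemma 2 of BH are therefore not needed. The first choice of $\alpha$ is not differentiable where the smallest root is repeated, and the present conditions cover it without further argument.

2. The stochastic ordering result, Theorem 1 of BH, was not used above, but it follows from Section 2. Their densities are those of the form (2.2) in which $\mathcal A$ contains every pair $(i,i+1)$. For any $j<p$, the conditional density of $(x_1,\dots,x_j)$ given the other coordinates has the form (2.2) wherever it is defined. Raising the conditioning values multiplies it, up to a constant, by factors of the kind that make up $r$. As in (2.3), the conditional expectation of a bounded nondecreasing function cannot then decrease. Truncation extends this to every nondecreasing function whose conditional expectations exist.

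3. Corollaries 4 and 5 of BH, and the numerical constants computed from them, concern the verification of (3.1) for particular $\alpha$ and $h$. The criterion proved here is the same one, and that later part of their work is neither reproved nor changed.
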